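\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\price}{\operatorname{price}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ft}{\hat f_t}
\newcommand{\few}{f_{EWA}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bi}{\beta_{\mathrm{informed}}}
\newcommand{\bb}{\beta_{\mathrm{blind}}}

\title{Critical temperatures for sharp oracle inequalities\\ with overpenalized exponential weights}
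\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Montuelle and Le Pennec proved that exponential weights satisfy an oracle
inequality in probability with leading constant one, provided that the
temperature exceeds $4\sigma^2$ and that the penalty involves a sup norm of the
unknown signal. We determine how far these two requirements can be relaxed, for
countable families of symmetric smoothers with spectrum in $[0,1]$, arbitrary
priors and dimension-free constants. For penalties of their form, the condition
on the temperature is necessary under general sub-Gaussian noise, while the
critical value is $2\sigma^2$ for Gaussian or independent noise. For linear
estimators, the sup norm can be dropped from the penalty. The critical
temperature is then $4\sigma^2$ for Gaussian noise, $6\sigma^2$ for independent
sub-Gaussian noise and $8\sigma^2$ for general sub-Gaussian noise. A signal
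dependent term remains in the bound, and we compute its optimal coefficient.
\end{abstract}

\tableofcontents

\section{Introduction}

Let the data follow the fixed design regression model
\[ Y_i=f_0(x_i)+W_i,\qquad 1\le i\le n, \]
where the noise vector $W$ is sub-Gaussian with known parameter $\sigma^2$. Given
affine estimators $\ft=A_tY+b_t$ and a prior $\pi$, the exponentially weighted
aggregate (EWA) averages the $\ft$ with weights proportional to
$\pi_t\exp(-(r_t+\pen(t))/\beta)$. Here $r_t$ is Stein's estimate of the risk,
$\pen(t)$ is an additional penalty and $\beta$ is the temperature. We ask for
which penalties and temperatures the EWA satisfies, with high probability, a
\emph{sharp} oracle inequality, that is, one with leading constant $1$.

In expectation, sharp inequalities often need no penalty. \citet{LB} proved one
for projections under Gaussian white noise when $\beta\ge4\sigma^2$, and
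\citet{DS} for affine estimators, under conditions such as commutation, when
$\beta\ge8\sigma^2$. Other noises are covered when the candidates do not depend
on the data \citep{DT,Dal}. For the role of the temperature in random design, see
\citep{LM,HRW}.

In probability, the EWA is suboptimal \citep{DRZ}, although it satisfies
inequalities with a leading constant larger than $1$ at high temperature
\citep{DRXZ,MLP}. Sharp inequalities with no signal dependent term are known,
under independent noise, for procedures whose weights solve an optimization
problem, such as $Q$-aggregation \citep{DRXZ,Bellec} and the minimization of
Mallows' criterion over the simplex \citep{Peng}. For the EWA of ordered
smoothers under Gaussian noise, \citet{GO} obtain concentration even at low
temperature.

Our starting point is the sharp inequality of \citet{MLP}, which keeps the
explicit weights and needs neither an ordered family nor independent noise. It
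has two requirements. First, $\beta>4\sigma^2$, and its authors ask whether this
limit is real or comes from their proof. Second, the penalty must grow with a sup
norm of $f_0$, which is unknown in practice. Their argument leads to the same
conditions for Gaussian and sub-Gaussian noise.

In this article we examine both requirements, for symmetric matrices $A_t$ with
spectrum in $[0,1]$ and inequalities valid for every prior and dimension. The
answers depend on the noise.
\begin{itemize}
\item For penalties of the form used in \citep{MLP}, the condition
$\beta>4\sigma^2$ is necessary under general sub-Gaussian noise, whatever the
constants. For Gaussian or independent noise, the critical temperature is
$2\sigma^2$.
\item For linear estimators, the sup norm can be removed from the penalty, which
becomes $\kappa\sigma^2\tr(A_t^2)$. The critical temperature is then $4\sigma^2$,
$6\sigma^2$ or $8\sigma^2$ according to whether the noise is Gaussian,
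independent or arbitrary. The gap between the first two values already appears
for rank one projections and i.i.d.\ noise of variance exactly $\sigma^2$.
\item As in \citep{MLP}, the bound itself contains a term that depends on the
signal. For the signal-free penalty we find its optimal coefficient at every
temperature above the critical one.
\end{itemize}

The usual PAC-Bayesian argument compares the Gibbs weights with the oracle only.
We also compare them with a blurred copy of themselves, which bounds the mutual
information between the noise and an index drawn from the weights. The crudest
blurring replaces the weights by their mean. That idea comes from Catoni's
localization \citep{Catoni} and from the information-theoretic study of learning
algorithms \citep{RZ,XR,Aminian}; see \citep{MVZ} for localized bounds on the EWA
of deterministic candidates. Here it leads to $6\sigma^2$. For Gaussian noise we
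blur with a short Ornstein--Uhlenbeck step, which leads to $4\sigma^2$. We pass
to deviations by conditioning on the bad event, as in Marton's method
\citep{Marton}. Our examples are inspired by the random energy model
\citep{Derrida}, and the failure below $2\sigma^2$ is the minimal penalty
phenomenon of \citet{BM}.

\section{Framework and estimator}

We identify $f_0$ with the vector of its values, so that $Y=f_0+W$ in $\R^n$, and
write $\|\cdot\|$ for the Euclidean norm. The noise is centered and satisfies
\begin{equation}\label{eq:subg}
\E\exp(\alpha^\top W)\le\exp(\sigma^2\|\alpha\|^2/2)
\qquad\text{for all }\alpha\in\R^n .
\end{equation}
The estimators are indexed by a countable set $\cT$ and have the form
\[ \ft=A_t(Y-b)+b+b_t, \]
where $b\in\R^n$ is a common reference point and $A_t$ is symmetric with
$0\preceq A_t\preceq\Id$. The family is \emph{linear} if $b_t=0$ for all $t$. The
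\emph{trivial estimator} is $b$ itself, obtained for $A_t=0$ and $b_t=0$.

Given a prior with $\pi_t>0$, a temperature $\beta>0$ and a deterministic penalty
$\pen(t)\ge0$, set $r_t=\|Y-\ft\|^2+2\sigma^2\tr(A_t)-n\sigma^2$ and
\[
\rho_t=\frac{\pi_te^{-(r_t+\pen(t))/\beta}}{\sum_{u}\pi_ue^{-(r_u+\pen(u))/\beta}},
\qquad \few=\sum_t\rho_t\ft .
\]

We measure the signal in two ways. The sup norm of \citep{MLP}, denoted there by
$\widetilde{\|f_0-b\|}_\infty$, is the smallest $B\ge0$ such that
$\|A_t(f_0-b)\|^2\le B^2\tr(A_t^2)$ for all $t$. The \emph{gain} of a linear
estimator is the squared bias that it removes from the trivial one:
\[ G_t=\|f_0-b\|^2-\|(\Id-A_t)(f_0-b)\|^2 . \]
For a projection, $G_t=\|A_t(f_0-b)\|^2\le B^2\tr(A_t)$.

We study the following statement: for every $\eta\in(0,1)$, with probability at
least $1-\eta$,
\begin{equation}\label{eq:O}
\|f_0-\few\|^2\le\inf_{t\in\cT}\Big\{\|f_0-\ft\|^2+\price(t)
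+K\sigma^2\ln\frac1{\pi_t\eta}\Big\}.
\end{equation}
Constants are never allowed to depend on $n$, the family, the prior, the signal
or the particular law of the noise.

\section{Penalization strategies and first results}

We first recall the closest earlier result.

\begin{prop}[{\citet[Theorem 4.2]{MLP}}]\label{prop:MLP}
If $\beta>4\sigma^2$ and
\[ \pen(t)\ge\frac{4\sigma^2}{\beta-4\sigma^2}
\Big(\sigma^2\tr(A_t^2)+2\big[B^2\tr(A_t^2)+\|b_t\|^2\big]\Big), \]
then \eqref{eq:O} holds with $K\sigma^2=2\beta$ and
\[ \price(t)=\pen(t)+2\sigma^2\tr(A_t)
+\frac{8\sigma^2}{\beta-4\sigma^2}\big[B^2\tr(A_t^2)+\|b_t\|^2\big]. \]
\end{prop}

No change of the constants extends this range of temperatures, even to its
endpoint.

\begin{prop}\label{prop:four}
Let $0<\beta\le4\sigma^2$, $\kappa\ge0$ and $L>0$, and use the penalty
$\pen(t)=\kappa(\sigma^2+B^2)\tr(A_t^2)$. There exist a finite linear family of
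diagonal matrices, a prior giving mass $1/2$ to the trivial estimator, a signal
with $B\le\sigma$ and a noise satisfying \eqref{eq:subg} such that, almost
surely,
\[ \|f_0-\few\|^2\ge\|f_0-b\|^2+L\sigma^2 . \]
\end{prop}

The trivial estimator has zero price, so this contradicts \eqref{eq:O}, as well
as its counterpart in expectation. The penalty, on the other hand, can be
improved. Here is the statement for projections.

\begin{prop}\label{prop:proj}
Consider linear families of orthogonal projections of ranks $d_t$, Gaussian
noise, and
\[ \pen(t)=\kappa\sigma^2d_t,\qquad
\price(t)=\big(\lambda B^2+(2+\kappa)\sigma^2\big)d_t . \]
If $\beta>4\sigma^2$, constants $\kappa$ and $K$ for which \eqref{eq:O} always
holds exist when $\lambda>2\sigma^2/(\beta-2\sigma^2)$, and do not exist when
$\lambda<2\sigma^2/(\beta-2\sigma^2)$. If $\beta<4\sigma^2$, they exist for no
$\lambda$.
\end{prop}

In this case, the statistician does not need to know $B$ at any of the
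temperatures covered by Proposition~\ref{prop:MLP}. The coefficient of $B^2d_t$
in the price, which is at least $16\sigma^2/(\beta-4\sigma^2)$ in that
proposition, is also reduced. In exchange, our constants $\kappa$ and $K$ are not
explicit.

Two features of Proposition~\ref{prop:proj} cannot be dropped at any temperature.
Some overpenalization is needed, and a penalty that ignores the signal cannot
handle arbitrary offsets $b_t$. This follows from two-point examples in the
spirit of \citep{Ger,DRZ}.

\begin{prop}\label{prop:two}
Let $\beta>0$, $b=0$ and $W\sim\mathcal N(0,\sigma^2\Id)$. Put the uniform prior
on the trivial estimator and one other estimator $\hat f_1$. Consider either
\begin{enumerate}
\item[(a)] $\hat f_1=Y$ and $\pen=0$, or
\item[(b)] $n=2$, $\hat f_1=(Y_1,\sigma)$ and any penalty that does not depend on
$f_0$.
\end{enumerate}
There is $p>0$ such that, for every $L$, one can choose $f_0$ (and $n$ in case
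(a)) so that $\|f_0-\few\|^2\ge\|f_0\|^2+L\sigma^2$ with probability at least $p$.
\end{prop}

\section{General oracle inequalities and their limits}

We consider four settings. Each consists of a class of noises satisfying
\eqref{eq:subg} and a complexity measure $V_t$. The last two columns define the
temperatures that will turn out to be critical.
\begin{center}
\begin{tabular}{llccc}
\hline
Setting & Noise & $V_t$ & $\bi$ & $\bb$\\
\hline
(G) & Gaussian, covariance $\preceq\sigma^2\Id$ & $\tr(A_t^2)$ & $2\sigma^2$ & $4\sigma^2$\\
(I) & independent coordinates & $\tr(A_t^2)$ & $2\sigma^2$ & $6\sigma^2$\\
(D) & arbitrary dependence & $\tr(A_t^2)$ & $4\sigma^2$ & $8\sigma^2$\\
(D$'$) & arbitrary dependence & $\tr(A_t)$ & $2\sigma^2$ & $6\sigma^2$\\
\hline
\end{tabular}
\end{center}
Setting (D) is that of \citep{MLP}. We call a penalty \emph{informed} if it uses
$B$, and \emph{blind} if it does not depend on the signal. For $\beta>\bb$, let
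\[
\lambda_*(\beta)=
\begin{cases}
\dfrac{2\sigma^2}{\beta-2\sigma^2} & \text{in (G)},\\[3mm]
\Big(\dfrac{4\sigma^2}{\beta-2\sigma^2}\Big)^2
 & \text{in (I) and (D$'$), if }\beta\le(4+2\sqrt5)\sigma^2,\\[3mm]
\dfrac{1-\sqrt{1-8\sigma^2/\beta}}2 & \text{in all other cases.}
\end{cases}
\]
The next two theorems are our main results.

\begin{thm}[Blind penalty]\label{thm:blind}
Consider linear families in one of the four settings.
\begin{enumerate}
\item[(i)] Let $\beta>\bb$ and $\lambda>\lambda_*(\beta)$. There are $\kappa_0$
and $K$, depending only on $\beta/\sigma^2$ and $\lambda$, such that if
$\pen(t)\ge\kappa_0\sigma^2V_t$ for all $t$, then \eqref{eq:O} holds with
\[ \price(t)=\lambda G_t+2\sigma^2\tr(A_t)+\pen(t). \]
\item[(ii)] Let either $\beta>\bb$ and $\lambda<\lambda_*(\beta)$, or $\beta<\bb$
and $\lambda$ arbitrary. Let $\kappa,K\ge0$, $\pen(t)=\kappa\sigma^2V_t$ and
$\price(t)=\lambda G_t+K\sigma^2\tr(A_t)$. Then \eqref{eq:O} fails for some
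finite family of diagonal matrices, some prior, some signal and some noise of the
setting.
\end{enumerate}
In (ii), the noise is white in (G), and has i.i.d.\ symmetric coordinates of
variance $\sigma^2$ in (I) and (D$'$). In these three settings the matrices are
projections of rank at most one.
\end{thm}

\begin{thm}[Informed penalty]\label{thm:informed}
Consider affine families in one of the four settings, and let
$N_t=\sigma^2V_t+B^2\tr(A_t^2)+\|b_t\|^2$.
\begin{enumerate}
\item[(i)] Let $\beta>\bi$. There are $\kappa_0$ and $K$, depending only on
$\beta/\sigma^2$, such that if $\pen(t)\ge\kappa_0N_t$ for all $t$, then
\eqref{eq:O} holds with
\[ \price(t)=2\sigma^2\tr(A_t)+2\pen(t). \]
\item[(ii)] Let $\beta<\bi$, or $\beta=4\sigma^2$ in setting (D). Let
$\kappa,K\ge0$, $\pen(t)=\kappa N_t$, and take any price that vanishes for the
trivial estimator. Then \eqref{eq:O} fails for some finite linear family, some
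prior, some signal and some noise of the setting.
\end{enumerate}
\end{thm}

In setting (D), Theorem~\ref{thm:informed}(i) is Proposition~\ref{prop:MLP} up to
constants. Theorem~\ref{thm:blind} says that, up to the complexity terms, the
blind EWA secures any fraction smaller than $1-\lambda_*(\beta)$ of the oracle's
gain, and no larger fraction in general. Below $\bb$, it can lose to the
reference point $b$ by more than \eqref{eq:O} permits. Settings (D) and (D$'$)
coincide for projections, so the value $8\sigma^2$ requires both dependent noise
and smoothers that are not projections.

Here is an informal explanation of the three values of $\bb$, for $\sigma=1$.
Take about $e^{s^2/2}$ coordinate projections with equal prior masses. Each
coordinate carries a signal $ys$, and one of them receives a noise $s$.
Projecting on that coordinate is worse than doing nothing when $y<1$. This
projection outweighs the trivial estimator when $(y+1)^2>\beta/2$. It outweighs
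the other projections, if their noise is negligible, when
$(y+1)^2-y^2>\beta/2$. Under Gaussian noise, it must also outweigh the many
coordinates whose noise is slightly below $s$, which requires $y+1\ge\beta/2$. As
$y\uparrow1$, these conditions become $\beta<8$, $\beta<6$ and $\beta<4$. With
dependent noise, the other candidates can be switched off, and only the first
condition remains.

The lower bounds concern the EWA, and are not minimax bounds over all procedures.
They use non-uniform priors and unordered families, so they do not conflict with
\citep{GO}. Apart from the case covered by Proposition~\ref{prop:four}, we leave
open what happens exactly at a critical temperature or at
$\lambda=\lambda_*(\beta)$. We have not tried to optimize $\kappa_0$ and $K$.

\appendix

\section{Proof of the oracle inequalities}

By scaling and translation, we assume in both appendices that $\sigma=1$ and
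$b=0$. We write $f=f_0$ and
\[ h=\beta/2-1,\qquad S_t=2A_t-A_t^2,\qquad p_t=2\tr(A_t)+\pen(t). \]
Note that $0\preceq S_t\preceq\Id$ and $\tr(S_t^2)\le4\tr(A_t^2)\le4V_t$. For a
vector $v$, let $\Gamma(v)=\|f\|^2-\|f-v\|^2=2f^\top v-\|v\|^2$. When the noise
takes the value $w$, the weight $\rho_t(w)$ is proportional to
$\pi_te^{H_t(w)/\beta}$, where
\begin{equation}\label{eq:H}
H_t(w)=\|f+w\|^2-\|f+w-\ft\|^2-p_t=H_t(0)+2v_t^\top w+w^\top S_tw
\end{equation}
and $v_t=S_tf+(\Id-A_t)b_t$. Moreover,
\begin{equation}\label{eq:Gamma}
\Gamma_t(w):=\Gamma(\ft)=H_t(w)+p_t-2w^\top\ft .
\end{equation}
For a linear family, $G_t=f^\top S_tf$, $H_t(0)=G_t-p_t$, $\|v_t\|^2\le G_t$ and
\begin{equation}\label{eq:Gammalin}
\Gamma_t(w)=G_t+2f^\top A_t(\Id-A_t)w-w^\top A_t^2w .
\end{equation}

We first reduce \eqref{eq:O} to a bound on a conditional expectation. We then
control the noise terms by a mutual information, and bound this information
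using the optimality of the Gibbs weights. The letter $C$ denotes positive
constants depending only on $\beta$, $\lambda$ and the indicated subscripts.

\subsection{General scheme}

Assume that $\cT$ is finite. Fix $u\in\cT$. Let $P$ be the law of the noise, let
$\Omega$ be a Borel set with $P(\Omega)=e^{-x}>0$, and let
$Q=P(\,\cdot\mid\Omega)$, so that $\KL(Q,P)=x$. We write $\EE$ for the
expectation when $W$ has law $Q$ and, given $W$, the random index $T$ has law
$\rho(W)$. The symbol $\E$ still refers to $P$. We shall prove that
\begin{equation}\label{eq:goal}
\EE[\Gamma_u(W)-\Gamma_T(W)]\le\price(u)+\beta\ln\frac1{\pi_u}+Cx .
\end{equation}

This implies \eqref{eq:O}. Indeed, by convexity,
\[ X_u:=\|f-\few\|^2-\|f-\hat f_u\|^2\le\Gamma_u-\sum_t\rho_t\Gamma_t . \]
For $z>0$, let $\Omega=\{X_u>\price(u)+\beta\ln(1/\pi_u)+Cz\}$. If
$P(\Omega)>0$, then \eqref{eq:goal} gives $x\ge z$. Hence $P(\Omega)\le e^{-z}$.
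If $\cT$ is infinite, apply this bound to an increasing sequence of finite
subfamilies containing $u$ and exhausting $\cT$, with the same $\pen$ and $N_t$.
Renormalizing the prior only increases $\pi_u$, and the aggregates converge
pointwise, so the bound passes to the limit by Fatou's lemma. A union bound over
$u$, with $z=\ln(1/(\pi_u\eta))$, gives \eqref{eq:O} with $K=\beta+C$.

Let $\cI=I(W;T)$ be the mutual information under $\EE$, and set $\cD=\cI+x$.

\begin{lem}\label{lem:gibbs}
We have
\begin{equation}\label{eq:oracle}
\EE H_T(W)-\beta\cI\ge\EE H_u(W)-\beta\ln(1/\pi_u).
\end{equation}
If $\widetilde W$ is any random vector of law $Q$ defined jointly with $T$, then
\begin{equation}\label{eq:coupling}
\beta\big(\cI-I(\widetilde W;T)\big)\le\EE\big[H_T(W)-H_T(\widetilde W)\big].
\end{equation}
\end{lem}

\begin{proof}
Let $F(w)=\beta\ln\sum_t\pi_te^{H_t(w)/\beta}$. By the Gibbs variational
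principle \citep[Lemma 1.1.3]{Catoni}, every probability $\rho'$ on $\cT$
satisfies
\[ \sum_t\rho'_tH_t(w)-\beta\KL(\rho',\pi)\le F(w), \]
with equality for $\rho'=\rho(w)$. Let $\bar\rho$ be the law of $T$. Averaging
the equality gives
\[ \EE F(W)=\EE H_T(W)-\beta\cI-\beta\KL(\bar\rho,\pi). \]
Since $F\ge H_u-\beta\ln(1/\pi_u)$, we get \eqref{eq:oracle}. Taking for $\rho'$
the law of $T$ given $\widetilde W$ gives
\[ \EE F(\widetilde W)\ge\EE H_T(\widetilde W)-\beta I(\widetilde W;T)
-\beta\KL(\bar\rho,\pi). \]
As $\EE F(\widetilde W)=\EE F(W)$, inequality \eqref{eq:coupling} follows.
\end{proof}

\subsection{Linear and quadratic forms of the noise}

Let $\Sigma$ be the covariance matrix of $P$ in settings (G) and (I), and let
$\Sigma=\Id$ in (D) and (D$'$). In all cases $0\preceq\Sigma\preceq\Id$.

We use the Hanson--Wright inequality \citep{RV} in its exponential moment form.
There are absolute constants $c_0,C_0>0$ such that, in setting (I), every
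symmetric matrix $R$ of operator norm at most $c_0$ satisfies
\begin{equation}\label{eq:HW}
\ln\E\exp\big(W^\top RW-\tr(R\Sigma)\big)\le C_0\tr(R^2).
\end{equation}
This also holds in (G), as one sees in an eigenbasis of $\Sigma$.

\begin{lem}\label{lem:forms}
\begin{enumerate}
\item[(a)] For any vectors $\alpha_t$,
$|\EE\,\alpha_T^\top W|\le(2\cD\,\EE\|\alpha_T\|^2)^{1/2}$. If $\alpha_t$ does
not depend on $t$, one may replace $\cD$ by $x$.
\item[(b)] If $0\preceq R_t\preceq q\,\Id$ for all $t$, then for every
$\epsilon>0$,
\[ \EE\big[W^\top R_TW-\tr(R_T\Sigma)\big]\le(2q+\epsilon)\cD
+C_{q,\epsilon}\,\EE\tr(R_T^2). \]
\item[(c)] In (G) and (I), a fixed matrix $0\preceq R\preceq\Id$ satisfies
\[ \EE[\tr(R\Sigma)-W^\top RW]\le C\big(x+\tr(R^2)\big). \]
\end{enumerate}
\end{lem}

\begin{proof}
Let $Q_t$ be the law of $W$ given $T=t$. The chain rule gives
$\sum_t\bar\rho_t\KL(Q_t,P)=\cD$. The Donsker--Varadhan inequality, applied to
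each $Q_t$, therefore yields
\begin{equation}\label{eq:DV}
\EE\,\varphi_T(W)\le\cD+\sum_t\bar\rho_t\ln\E e^{\varphi_t(W)}
\end{equation}
for any polynomials $\varphi_t$. If $\varphi_t$ does not depend on $t$, we may
apply it to $Q$ instead, which replaces $\cD$ by $x$. For (a), take
$\varphi_t(w)=\pm a\,\alpha_t^\top w$, use \eqref{eq:subg} and optimize over
$a>0$. For (c), apply \eqref{eq:HW} to $-c_0R$.

For (b), let $q'=q+\epsilon/2$ and let $Z$ be an independent standard Gaussian
vector. As in \citep{HKZ}, integrating $\exp(Z^\top R_t^{1/2}W/\sqrt{q'})$ in
both orders gives
\[
\ln\E e^{W^\top R_tW/(2q')}\le-\frac12\ln\det\Big(\Id-\frac{R_t}{q'}\Big)
\le\frac{\tr(R_t)}{2q'}+\frac{\tr(R_t^2)}{4q'(q'-q)},
\]
where we used $-\ln(1-a)\le a+a^2/(2(1-a))$ on $[0,1)$. By \eqref{eq:DV},
\begin{equation}\label{eq:uncentered}
\EE\,W^\top R_TW\le\EE\tr(R_T)+(2q+\epsilon)\cD+\epsilon^{-1}\EE\tr(R_T^2).
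\end{equation}
This proves (b) in (D) and (D$'$).

In (G) and (I), let $\delta=c_0\epsilon/2$ and write $R_t=R_t'+R_t''$, where
$R_t'$ keeps the eigenvalues larger than $\delta$ and $R_t''$ keeps the others.
Since $\tr(R'_t)\le\tr(R_t^2)/\delta$, inequality \eqref{eq:uncentered} with
$\epsilon/2$ gives
\[ \EE\,W^\top R'_TW\le(2q+\epsilon/2)\cD+C_\epsilon\EE\tr(R_T^2). \]
Applying \eqref{eq:HW} to $c_0R_t''/\delta$, and then \eqref{eq:DV}, gives
\[ \EE[W^\top R''_TW-\tr(R''_T\Sigma)]\le(\epsilon/2)\cD+C_\epsilon\EE\tr(R_T^2). \]
Add the two bounds and use $\tr(R'_t\Sigma)\ge0$.
\end{proof}

\subsection{Control of the mutual information}

Set
\[ \bar V=\EE V_T,\qquad m=\EE\|v_T\|^2,\qquad
\mathcal X=\EE\big[W^\top S_TW-\tr(S_T\Sigma)\big]. \]

\begin{lem}\label{lem:info}
\begin{enumerate}
\item[(a)] In (G), (I) and (D$'$),
\[ \beta\cI\le2\,\EE\,v_T^\top W+\mathcal X+C\big(\sqrt{xm}+\bar V+x\big). \]
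\item[(b)] In (G), for every $\tau\in(0,1)$,
\[ \beta\cI\le\frac2{1+\tau}\,\EE\,v_T^\top W+\mathcal X
+\frac{C}{1-\tau^2}\sqrt{x(m+\bar V+\cD)} . \]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Apply \eqref{eq:coupling} with $\widetilde W$ independent of $T$. With
$\bar v=\EE v_T$ and $\bar S=\EE S_T$, formula \eqref{eq:H} gives
\[ \beta\cI\le2\,\EE\,v_T^\top W+\mathcal X-2\,\EE\,\bar v^\top W
+\EE[\tr(\bar S\Sigma)-W^\top\bar SW]. \]
The third term is at most $2\sqrt{2xm}$ by Lemma~\ref{lem:forms}(a). In (D$'$),
the last term is at most $\tr(\bar S)\le2\bar V$. In (G) and (I), it is at most
$C(x+\bar V)$ by Lemma~\ref{lem:forms}(c), because
$\tr(\bar S^2)\le\EE\tr(S_T^2)\le4\bar V$.

(b) We use two classical properties of $P=\mathcal N(0,\Sigma)$, valid for every
probability $P'$.
\begin{itemize}
\item There is a coupling of $P'$ and $P$ whose mean squared distance is at most
$2\KL(P',P)$ \citep{Tal}.
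\item If $X\sim P'$ and $Z\sim P$ are independent, the law $P''$ of
$\tau X+\sqrt{1-\tau^2}Z$ satisfies $\KL(P'',P)\le\tau^2\KL(P',P)$. This is the
decay of entropy along the Ornstein--Uhlenbeck semigroup
\citep[Theorem 5.2.1]{BGL}.
\end{itemize}
They are usually stated for the standard Gaussian measure. They transfer to $P$
through the map $\Sigma^{1/2}$, which is a contraction and is invertible on the
range of $\Sigma$.

Fix a coupling of $Q$ and $P$ with mean squared distance at most $2x$. We build a
Markov chain $T\to W\to W'\to W''\to\widetilde W$. Draw $W'\sim P$ from $W$
according to the coupling. Set $W''=\tau W'+\sqrt{1-\tau^2}Z$, where $Z\sim P$ is
independent of $(T,W,W')$, so that $W''\sim P$. Finally, draw
$\widetilde W\sim Q$ from $W''$ by using the coupling in the reverse direction.
Apply the second property to the law of $W'$ given $T=t$, and average over $t$.
Together with the data processing inequality, this gives
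\[ I(\widetilde W;T)\le I(W'';T)\le\tau^2I(W';T)\le\tau^2\cI . \]

Write $\widetilde W=U+\xi$, with
\[ U=\tau W+\sqrt{1-\tau^2}Z,\qquad\xi=\tau(W'-W)+(\widetilde W-W''). \]
Then $\EE\|\xi\|^2\le8x$. Since $Z$ is independent of $(T,W)$,
\[ \EE[H_T(W)-H_T(U)]=2(1-\tau)\,\EE\,v_T^\top W+(1-\tau^2)\mathcal X . \]
As $H_t$ is convex, $H_T(U)-H_T(\widetilde W)\le-2\xi^\top(v_T+S_TU)$. By
Lemma~\ref{lem:forms}(b) with $R_t=S_t^2$,
\[ \EE\|S_TU\|^2=\tau^2\,\EE\,W^\top S_T^2W+(1-\tau^2)\,\EE\tr(S_T^2\Sigma)
\le C(\bar V+\cD). \]
The Cauchy--Schwarz inequality thus gives
$\EE[H_T(U)-H_T(\widetilde W)]\le C\sqrt{x(m+\bar V+\cD)}$. Insert these bounds
in \eqref{eq:coupling} and divide by $1-\tau^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blind}(i)}

Let $\bar G=\EE G_T$, so that $m\le\bar G$. We write $a\lessapprox a'$ if, for
every $\epsilon>0$,
\[ a\le a'+\epsilon(\bar G+\cI)+C_\epsilon(\bar V+x). \]
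Let $c=1$ in (G) and $c=2$ otherwise. In every setting except (D),
\begin{equation}\label{eq:loc}
\beta\cI\lessapprox c\,\EE f^\top S_TW+\mathcal X .
\end{equation}
In (I) and (D$'$), this follows from Lemma~\ref{lem:info}(a). In (G), it follows
from Lemma~\ref{lem:info}(b) with $\tau$ close to $1$ depending on $\epsilon$,
since by Lemma~\ref{lem:forms}(a),
$(\frac2{1+\tau}-1)|\EE f^\top S_TW|\le(1-\tau)\sqrt{2\cD\bar G}$.

\paragraph{Choice of multipliers.}
We choose $\ell\in(\lambda_*,\min(\lambda,1))$ and $\mu\ge0$, with $\mu=0$ in
(D), so that the numbers
\[ \theta=1-\ell,\qquad\omega=\theta+c\mu/2,\qquad\nu=\theta+\mu \]
satisfy
\begin{equation}\label{eq:mult}
\omega\ge1/2\qquad\text{and}\qquad\omega^2<\ell(\nu h-1).
\end{equation}
\begin{itemize}
\item In (G), $\lambda_*=1/h$. Take $\mu=2\ell$. Then $\omega=1$ and
$\ell(\nu h-1)=\ell h+\ell(\ell h-1)>1$.
\item In (I) and (D$'$) with $2<h\le1+\sqrt5$, $\lambda_*=4/h^2$. Take
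$\mu=2/h-\theta$, which is positive because $\theta<1-4/h^2\le2/h$. Then
$\omega=\nu=2/h>1/2$ and $\ell(\nu h-1)=\ell>\omega^2$.
\item In the other cases, $\lambda_*<1/2$ and $\lambda_*(1-\lambda_*)=2/\beta$.
Take $\ell<1/2$ and $\mu=0$. Then $\omega=\nu=\theta>1/2$ and
$\ell(\nu h-1)-\omega^2=\frac\beta2\ell(1-\ell)-1>0$.
\end{itemize}

\paragraph{The main estimate.}
Let $\Delta=\EE\Gamma_T(W)-\theta\,(\EE H_T(W)-\beta\cI)$. By \eqref{eq:H} and
\eqref{eq:Gammalin},
\begin{multline*}
\Delta=\ell\bar G+2\,\EE f^\top\big(A_T(\Id-A_T)-\theta S_T\big)W\\
-\EE\,W^\top(A_T^2+\theta S_T)W+\theta\,\EE p_T+\theta\beta\cI .
\end{multline*}
We add $\mu(\beta\cI-c\,\EE f^\top S_TW-\mathcal X)$, which is $\lessapprox0$ by
\eqref{eq:loc}, or because $\mu=0$. With
\[ L_t=\omega S_t-A_t(\Id-A_t),\qquad R_t=A_t^2+\nu S_t, \]
we obtain
\begin{equation}\label{eq:Delta}
\Delta\gtrapprox\ell\bar G-2\,\EE f^\top L_TW-\EE\,W^\top R_TW
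+\mu\,\EE\tr(S_T\Sigma)+\theta\,\EE p_T+\nu\beta\cI .
\end{equation}

Since $0\preceq A_t(\Id-A_t)\preceq S_t/2$ and $\omega\ge1/2$, we have
$0\preceq L_t\preceq\omega S_t$. These matrices commute, so
$\|L_tf\|^2\le\omega^2G_t$, and Lemma~\ref{lem:forms}(a) gives
\[ \EE f^\top L_TW\le\omega\sqrt{2\cD\bar G}\lessapprox\omega\sqrt{2\cI\bar G}. \]
Next, $0\preceq R_t\preceq(1+\nu)\Id$ and $\tr(R_t^2)\le(1+2\nu)^2V_t$, so
Lemma~\ref{lem:forms}(b) gives
\[ \EE\,W^\top R_TW\lessapprox\EE\tr(R_T\Sigma)+2(1+\nu)\cI . \]
Finally,
\[ \tr(R_t\Sigma)-\mu\tr(S_t\Sigma)=\tr\big((A_t^2+\theta S_t)\Sigma\big)
\le V_t+2\theta\tr(A_t). \]
Substituting in \eqref{eq:Delta}, we find
\[ \Delta\gtrapprox\ell\bar G-2\omega\sqrt{2\cI\bar G}+(\nu h-1)\,2\cI
+\theta\,\EE\pen(T). \]
By \eqref{eq:mult}, the first three terms are a positive definite quadratic form
in $(\sqrt{\bar G},\sqrt{2\cI})$. Their sum is therefore at least
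$\epsilon_0(\bar G+\cI)$ for some $\epsilon_0>0$ depending only on $\beta$ and
$\ell$. Taking $\epsilon=\epsilon_0$ in the definition of $\gtrapprox$ gives
$\Delta\ge\theta\,\EE\pen(T)-C(\bar V+x)$. Hence $\Delta\ge-Cx$ if
$\kappa_0\ge C/\theta$.

\paragraph{Conclusion.}
Combining this with \eqref{eq:oracle},
\[ \EE\Gamma_T(W)\ge\theta\,\EE H_u(W)-\beta\ln(1/\pi_u)-Cx . \]
Let $\alpha=(A_u(\Id-A_u)-\theta S_u)f$. Both $A_u(\Id-A_u)$ and $\theta S_u$ are
functions of $A_u$ lying between $0$ and $S_u$, so $\|\alpha\|^2\le G_u$.
Dropping a non-positive quadratic term and using Lemma~\ref{lem:forms}(a),
\begin{align*}
\EE[\Gamma_u(W)-\theta H_u(W)]&\le\ell G_u+2\,\EE\,\alpha^\top W+p_u\\
&\le\ell G_u+2\sqrt{2xG_u}+p_u\le\lambda G_u+p_u+\frac{2x}{\lambda-\ell}.
\end{align*}
The last two displays give \eqref{eq:goal}.\qed

\subsection{Proof of Theorem~\ref{thm:informed}(i)}

Let $\bar N=\EE N_T$. Since $V_t+\|A_tf\|^2+\|b_t\|^2\le N_t$, we have
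$\|A_tf+b_t\|^2\le2N_t$ and $\|v_t\|^2\le8N_t$. Write
$W^\top\ft=W^\top(A_tf+b_t)+W^\top A_tW$. By Lemma~\ref{lem:forms}(a) and (b),
for every $\epsilon>0$,
\[ 2\,\EE\,W^\top\hat f_T\le(4+\epsilon)\cI+2\,\EE\tr(A_T)+C_\epsilon(\bar N+x). \]
In (D), where $\beta>4$, this implies
\begin{equation}\label{eq:inf}
2\,\EE\,W^\top\hat f_T\le\beta\cI+2\,\EE\tr(A_T)+C(\bar N+x).
\end{equation}
In the other settings, Lemma~\ref{lem:info}(a) and Lemma~\ref{lem:forms} give
$\beta\cI\le(2+\epsilon)\cI+C_\epsilon(\bar N+x)$ for every $\epsilon>0$. As
$\beta>2$, we get $\cI\le C(\bar N+x)$, and \eqref{eq:inf} holds again.

Take $\kappa_0\ge\max(C,2)$, with $C$ from \eqref{eq:inf}. By \eqref{eq:Gamma},
\eqref{eq:inf} and \eqref{eq:oracle},
\[ \EE\Gamma_T(W)\ge\EE H_T(W)-\beta\cI-Cx\ge\EE H_u(W)-\beta\ln(1/\pi_u)-Cx . \]
By \eqref{eq:Gamma}, $A_u\succeq0$ and Lemma~\ref{lem:forms}(a),
\[ \EE[\Gamma_u(W)-H_u(W)]\le p_u+4\sqrt{xN_u}\le p_u+\pen(u)+2x . \]
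This gives \eqref{eq:goal}.\qed

\section{Proof of the lower bounds}

The examples depend on a parameter $s\to\infty$, all other parameters being
fixed. The index $\emptyset$ denotes the trivial estimator, and
$z_t=\pi_te^{H_t(W)/\beta}$ are the unnormalized weights. On every event
considered below, $\|\ft\|=O(s)$ and $|f^\top\ft|=O(s^2)$ uniformly in $t$. Since
$\Gamma(v)=2f^\top v-\|v\|^2$, it follows that, for any index $j$,
\begin{equation}\label{eq:dominant}
\Gamma(\few)=\Gamma(\hat f_j)+O\big(s^2(1-\rho_j)\big).
\end{equation}

\subsection{Two sub-Gaussian noises}

Let $\chi_k$ be the norm of a standard Gaussian vector of $\R^k$, and set
$M_1=s^2e^{s^2/2}$ and $M_6=8s^{-4}e^{s^2/2}$. For $k\in\{1,6\}$,
\begin{equation}\label{eq:moments}
s^{2i}\le M_k\,\E\chi_k^{2i}\qquad\text{for all integers }i\ge1 .
\end{equation}
Indeed, $\E\chi_1^{2i}=(2i-1)!!\ge2^{i-1}(i-1)!$ and
$\E\chi_6^{2i}=2^{i-1}(i+2)!$, while $(s^2/2)^j/j!\le e^{s^2/2}$ for every $j$.

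\paragraph{Spiked noise.}
Let $M=\lceil2M_1\rceil$. The coordinates are i.i.d.\ and symmetric, with
$W_j^2=s^2$ with probability $1/M$, and $W_j^2=(M-s^2)/(M-1)\le1$ otherwise.
Their variance is $1$. For $i\ge2$, \eqref{eq:moments} gives
$\E W_j^{2i}\le1+\frac12(2i-1)!!\le(2i-1)!!$. Expanding the exponential shows
that \eqref{eq:subg} holds.

\paragraph{Block noise.}
Let $k\in\{1,6\}$, $M=\lceil M_k\rceil$ and $d=\lceil s^6\rceil$. Split the
coordinates as
\[ \R^n=\R e_*\oplus\bigoplus_{j=1}^M(E_j\oplus F_j),\qquad
\dim E_j=k,\quad\dim F_j=d . \]
Draw $J$ uniformly in $\{1,\dots,M\}$ and $\Theta$ uniformly on the unit sphere
of $\R^k$. The noise equals $s\Theta$ on $E_J$, has uniform random signs as
coordinates on $F_J$, and vanishes elsewhere. All these draws are independent.

To check \eqref{eq:subg}, note that $\chi_k\Theta$ is standard Gaussian when
$\chi_k$ is independent of $\Theta$. Expanding the exponential and using
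\eqref{eq:moments} gives $\E e^{s\,a^\top\Theta}-1\le M(e^{\|a\|^2/2}-1)$ for
$a\in\R^k$. If $\alpha$ has components $\alpha_j$ in $E_j$ and $\alpha'_j$ in
$F_j$, then
\[ \E e^{\alpha^\top W}\le e^{\sum_j\|\alpha_j'\|^2/2}
\Big(1+\sum_j\big(e^{\|\alpha_j\|^2/2}-1\big)\Big)\le e^{\|\alpha\|^2/2}. \]

We use this noise with the matrices
\begin{equation}\label{eq:blockA}
A_j=\Pi_{E_j}+d^{-1/2}\,\Pi_{F_j},
\end{equation}
where $\Pi$ denotes orthogonal projection. The second term adds only $1$ to
$\tr(A_j^2)$, so it changes the penalties of setting (D) by a bounded amount.
However, it adds $2\sqrt d$ to $2\tr(A_j)$. For $j=J$, this is compensated by a
contribution $2\sqrt d-1$ to $W^\top S_JW$. For $j\ne J$ there is no
compensation, and $H_j$ is lowered by at least $2s^3$.

\subsection{A family of examples}

Let $\phi(y)=(y+1)^2-\beta/2=y^2+2y-h$. A number $y\ge0$ is \emph{admissible} if
$\phi(y)>0$ and, in addition, $y\ge h$ in (G), or $2y>h$ in (I) and (D$'$). There
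is no additional condition in (D).

\begin{lem}\label{lem:example}
Let $y$ be admissible, $0\le g<\phi(y)$ and $\pen(t)=\kappa V_t$. For large $s$,
there is an instance of the setting with the following properties. The family is
finite, linear and diagonal. It contains the trivial estimator and a rank one
projection $\hat f_*$ with $G_*=gs^2$, each with prior mass $1/3$. With
probability at least $e^{-O(s)}$,
\[ \Gamma(\few)=(y^2-1)s^2+O(s)\qquad\text{and}\qquad\Gamma(\hat f_*)=gs^2+O(1). \]
If $y=g=0$, the signal is zero.
\end{lem}

\begin{proof}
The indices are $\emptyset,*,1,\dots,M$, with $\pi_j=1/(3M)$ for $1\le j\le M$.
The signal is $f=\sqrt g\,s\,e_*+ys\sum_{j=1}^Me_j$, and $A_*=e_*e_*^\top$.
Except in (D), we take $n=M+1$ and $A_j=e_je_j^\top$. In each setting we exhibit
an event of probability at least $e^{-O(s)}$ on which $|W_*|\le1$ and some index
$j$ satisfies
\begin{equation}\label{eq:three}
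\begin{gathered}
\beta\ln z_j=\phi(y)s^2+O(s),\qquad\Gamma(\hat f_j)=(y^2-1)s^2+O(s),\\
\sum_{1\le i\le M,\ i\ne j}z_i\le s^{-2}z_j .
\end{gathered}
\end{equation}
This is enough. Indeed, $z_\emptyset=1/3$ and $\beta\ln z_*=gs^2+O(s)$, so
$1-\rho_j=O(s^{-2})$ and \eqref{eq:dominant} applies. Also,
$\Gamma(\hat f_*)=gs^2-W_*^2$.

\emph{Setting (G).} Take white noise and $M=\lceil e^{s^2/2}\rceil$. Let
$\Omega_j$ be the event on which $s+1\le W_j\le s+2$, $|W_*|\le1$, and
\begin{equation}\label{eq:others}
\max_{i\ne j}|W_i|\le s,\qquad
\sum_{i\ne j}e^{(ys+W_i)^2/\beta}\le8s\,e^{(y+1)^2s^2/\beta},
\end{equation}
where $i$ ranges over $\{1,\dots,M\}$. The first condition in \eqref{eq:others}
fails with probability $O(1/s)$. Since $y\ge\max(h,0)$, the function
\[ w\mapsto\frac{(ys+w)^2}\beta-\frac{w^2}2=\frac{y^2s^2+2ysw-hw^2}\beta \]
attains its maximum over $[-s,s]$ at $s$. Hence
\[ \E\sum_{i\ne j}e^{(ys+W_i)^2/\beta}\mathbf 1_{|W_i|\le s}
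\le\frac{2sMe^{-s^2/2}}{\sqrt{2\pi}}\,e^{(y+1)^2s^2/\beta}
\le2s\,e^{(y+1)^2s^2/\beta}. \]
By Markov's inequality, \eqref{eq:others} has probability at least $1/2$ for
large $s$. The events $\Omega_j$ are disjoint, so their union has probability at
least $Me^{-(s+2)^2/2}/(4\sqrt{2\pi})\ge e^{-O(s)}$. On $\Omega_j$, we have
$(ys+W_j)^2\ge(y+1)^2s^2+2s$, whence $\sum_{i\ne j}z_i\le8se^{-2s/\beta}z_j$. The
rest of \eqref{eq:three} follows from $H_j=(ys+W_j)^2+O(1)$ and
$\Gamma(\hat f_j)=y^2s^2-W_j^2$.

\emph{Settings (I) and (D$'$).} Take the spiked noise, for which
$\ln M=s^2/2+O(\ln s)$. With probability $\frac12(1-1/M)^M\ge\frac18$, we have
$W_j=s$ for one $j\in\{1,\dots,M\}$, while all other coordinates have modulus at
most $1$. The first two parts of \eqref{eq:three} follow as above. The third
holds because $\beta\ln\sum_{i\ne j}z_i\le y^2s^2+O(s)$ and
$\phi(y)-y^2=2y-h>0$.

\emph{Setting (D).} Take the block noise with $k=1$ and $E_j=\R e_j$, and the
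matrices \eqref{eq:blockA}. With probability $1/2$, we have $\Theta=1$. Then
$H_J=(y+1)^2s^2+O(1)$ and $\Gamma(\hat f_J)=(y^2-1)s^2-1$, while
$H_i\le y^2s^2-2s^3$ for the other $i\in\{1,\dots,M\}$. This gives
\eqref{eq:three} with $j=J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blind}(ii) and Proposition~\ref{prop:proj}}

Suppose that \eqref{eq:O} holds in all the instances of Lemma~\ref{lem:example}.
Take for $\eta$ half the probability of the event in that lemma. This event then
meets the event in \eqref{eq:O}, and $\ln(1/\eta)=O(s)$. Use \eqref{eq:O} with
$t=\emptyset$ and with $t=*$, divide by $s^2$ and let $s\to\infty$. We obtain
$y^2-1\ge0$ and $y^2-1\ge(1-\lambda)g$. Letting $g\uparrow\phi(y)$, we conclude
that every admissible $y$ satisfies
\begin{equation}\label{eq:necessary}
y\ge1\qquad\text{and}\qquad\lambda\ge1-\frac{y^2-1}{\phi(y)} .
\end{equation}

The condition $\beta<\bb$ reads $h<1$ in (G), $h<2$ in (I) and (D$'$), and $h<3$
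in (D). Since $\phi(1)=3-h$, every $y<1$ close enough to $1$ is then admissible.
This contradicts \eqref{eq:necessary}.

Now let $\beta>\bb$. We show that \eqref{eq:necessary} forces
$\lambda\ge\lambda_*$.
\begin{itemize}
\item In (G), $y=h$ is admissible and gives $\lambda\ge1/h$.
\item In (I) and (D$'$), letting $y\downarrow h/2$ gives $\lambda\ge4/h^2$, which
is $\lambda_*$ when $h\le1+\sqrt5$.
\item In the remaining cases, take $y=(1-\lambda_*)/\lambda_*>1$. From
$\lambda_*(1-\lambda_*)=2/\beta$ we get $\beta/2=(y+1)^2/y$. Thus
$\phi(y)=(y+1)^2(y-1)/y>0$ and $h=y+1+1/y$. In particular, $2y>h$ if and only if
$y>(1+\sqrt5)/2$, that is, $h>1+\sqrt5$. So $y$ is admissible, and it gives
$\lambda\ge1/(y+1)=\lambda_*$.
\end{itemize}
This proves Theorem~\ref{thm:blind}(ii).

The positive part of Proposition~\ref{prop:proj} follows from
Theorem~\ref{thm:blind}(i) and $G_t\le B^2d_t$. For the negative part, the
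argument for $\beta<4$ uses only $t=\emptyset$, whose price is zero. For
$\beta>4$ and $y=h$, we have $\phi(y)>y^2$, so we may restrict to $g\ge y^2$.
Then $B^2d_*=gs^2=G_*$, and the same argument applies.\qed

\subsection{Proof of Proposition~\ref{prop:four} and Theorem~\ref{thm:informed}(ii)}

Let $\beta\le4$. Take the block noise with $k=6$, so that
$\ln M=s^2/2-4\ln s+O(1)$. The indices are $\emptyset,1,\dots,M$, with
$\pi_\emptyset=1/2$ and $\pi_j=1/(2M)$. Set
\[ f=s^2e_*,\qquad A_j=\Pi_{E_j}+d^{-1/2}\,\Pi_{F_j}+a\,e_*e_*^\top,\qquad
a=\frac{s^2-4\ln s}{2s^4}. \]
Then $\|A_jf\|\le1/2$ and $\tr(A_j^2)=7+a^2$, so $B\le1$ and $\pen(j)=O(1)$.
Moreover, $G_j=(2a-a^2)s^4=s^2-4\ln s+O(1)$. As $W_*=0$, we have almost surely
\[ H_J=G_J+s^2+O(1)=2s^2-4\ln s+O(1), \]
and $H_j\le s^2-2s^3$ for the other $j\in\{1,\dots,M\}$. Since $\beta\le4$ and
$H_J>0$,
\[ \ln\frac{z_J}{z_\emptyset}\ge\frac{H_J}4-\ln M=3\ln s+O(1). \]
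Therefore $1-\rho_J=O(s^{-3})$, and \eqref{eq:dominant} gives
\[ \Gamma(\few)=G_J-s^2-1+O(1/s)=-4\ln s+O(1). \]
This tends to $-\infty$, which proves Proposition~\ref{prop:four}, and
Theorem~\ref{thm:informed}(ii) in setting (D). When $\beta<4$, one may replace
$s^2-4\ln s$ by $\gamma s^2$ with $\max(h,0)<\gamma<1$, and the same computation
gives the larger excess $(1-\gamma)s^2+O(1)$.

In the other settings, $\beta<2$ means $h<0$, so $y=0$ is admissible. Apply
Lemma~\ref{lem:example} with $y=g=0$. The signal is zero, so $B=0$ and
$\pen(t)=\kappa V_t$. With probability at least $e^{-O(s)}$, the loss of $\few$
is $s^2+O(s)$. Inequality \eqref{eq:O}, with $t=\emptyset$ and $\eta$ equal to
half that probability, would bound it by $O(s)$.\qed

\subsection{Proof of Proposition~\ref{prop:two}}

(a) Take $\|f\|^2=n$ and $s=\sqrt n$. By symmetry and the central limit theorem,
the probability of the event $\{2s\le\|W\|^2-n\le n,\ f^\top W\ge0\}$ has a
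positive limit. On this event, $H_1=\|Y\|^2-2n\ge2s$ and
$\Gamma(\hat f_1)=n-\|W\|^2\le-2s$.

(b) Take $f=(s,-(s^2+s)/2)$ and the event $\{1\le W_1\le2,\ |W_2|\le1\}$. On this
event, $H_1=Y_1^2+2Y_2-1-p_1\ge s-O(1)$ and $\Gamma(\hat f_1)=-s-W_1^2-1\le-s$.

In both cases $H_\emptyset$ is constant, so $1-\rho_1$ is exponentially small in
$s$. By \eqref{eq:dominant}, $\Gamma(\few)\le-s+o(1)$.\qed

\end{document}
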